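# A SHORT PROOF OF INTRATOR'S AVERAGING THEOREM, WITH ITS TWO MISSING HYPOTHESES

Claude

*Autonomous unpublished manuscript*

**Abstract** Intrator (1990) asserts that the solution of a differential equation with an increasingly fast mixing right-hand side stays close in mean square to the averaged solution for all time. As printed, the assertion is false. Its proof relies on two bounds that are not among its hypotheses, one on the solution and one on the first two derivatives of the averaged flow, and we show that neither can simply be omitted. With these bounds assumed, we prove the theorem by using the fundamental theorem of calculus twice. The proof covers all the mixing and decay rates of the original statement, and slower decay as well.

## 1. Introduction

Averaging replaces a rapidly fluctuating random vector field by its mean. On finite time intervals this is justified quite generally (Khasminskii, 1966; Geman, 1977, 1979), and Geman (1979) also treated a restricted class of systems on $[0,\infty)$. Intrator (1990) let the time scale $\epsilon(t)\le\epsilon_0t^{-p}$ of the noise decrease with time. His main result, Theorem 3.1, concerns a bounded smooth field with mixing rate $\delta^{-\gamma}$ and a bounded averaged solution $y_\epsilon$. It states that if $p>1+1/\gamma$, the random solution $x_\epsilon$ satisfies

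$$\lim_{\epsilon_0\to0}\ \sup_{t\ge0}E|x_\epsilon(t)-y_\epsilon(t)|^2=0. \tag{1.1}$$

We know of no later proof. Recent work on uniform-in-time averaging (Xie and Zhang, 2026) and on decreasing $\epsilon(t)$ (Kassing and Miwa, 2026) concerns noise given by a diffusion.

The printed statement cannot be proved, since Section 4 gives counterexamples. We prove it with the two bounds on which its proof relies added as hypotheses (conditions 3 and 4 below). We need only $p>\max(1,1/\gamma)$, and we obtain the rate $\epsilon_0^{1/p}$.

The original argument starts from a lemma of Geman and cuts time into unit blocks. It splits each block integral into three terms by means of a lag $\delta_k$, tunes the lags so that two competing series converge, and then treats non-integer times. Here we differentiate the error along the solution, and then differentiate the resulting integrand once more. The second derivative is again centered, so mixing applies to it directly. What remains is one explicit integral, with no blocks and no parameters to tune.

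Both steps have precedents. The first is the variation of constants formula of Alekseev (1961), which also underlies Geman's lemma; we prove it below. Expanding a centered field along the trajectory before using mixing is a standard device for diffusion limits (cf. Papanicolaou and Kohler, 1974; Kesten and Papanicolaou, 1979). Derivative bounds on the limiting dynamics are likewise a known route to uniform-in-time estimates (cf. Crisan, Dobson and Ottobre, 2019).

## 2. Formulation and assumptions

Let $H(x,\omega,\tau)$ be a random vector field on $R^n$. Let $\mathcal F_0^a$ and $\mathcal F_b^\infty$ be the $\sigma$-fields generated by its values for $\tau\le a$ and for $\tau\ge b$. On $\mathcal F_0^a\otimes\mathcal F_{a+\delta}^\infty$ put

$$v_{a,\delta}(A)=P\{\omega:(\omega,\omega)\in A\}-(P\times P)(A).$$

The Type II mixing coefficient is $\varphi(\delta)=\sup_{a,A}|v_{a,\delta}(A)|$. It is nonincreasing and at most 1, and $v_{a,\delta}$ has total variation at most $2\varphi(\delta)$.

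Let $\epsilon(t)=\epsilon_0\tilde\epsilon(t)$, where $0<\epsilon_0\le1$ and $\tilde\epsilon$ is positive and nonincreasing. Put $\tau(t)=t/\epsilon(t)$, with $\tau(0)=0$, and

$$F(x,\omega,t)=H(x,\omega,\tau(t)),\qquad G(x,t)=E\,F(x,\cdot,t),\qquad N=F-G.$$

Dropping the subscript $\epsilon$, we compare the absolutely continuous solutions of

$$\dot x=F(x,\omega,t),\qquad \dot y=G(y,t),\qquad x(0)=y(0)=x_0\in R^n. \tag{2.1}$$

Write $g(t,s,x)$ for the value at time $t$ of the averaged solution that starts from $x$ at time $s$. The first two conditions come from Intrator's statement.

1. $H$ is jointly measurable and $C^2$ in $x$, with $|H|,|H_x|,|H_{xx}|\le B$.
2. $\varphi(\delta)\le\delta^{-\gamma}$ and $\tilde\epsilon(t)\le t^{-p}$, for some $\gamma,p>0$.

The next two are the added ones. Their constants do not depend on $\epsilon_0$.

3. Almost surely, $|g_x(t,s,x(r))|\le L$ and $|g_{xx}(t,s,x(r))|\le L$ whenever $\max(s-1,0)\le r\le s\le t$.
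4. Almost surely, $|x(t)-y(t)|\le R$ for all $t$.

**Remark on conditions 3 and 4:** Condition 3 holds if $g_x$ and $g_{xx}$ are uniformly bounded on a set containing the paths of $x$. Condition 4 holds if $x$ and $y$ are uniformly bounded. Intrator's proof appeals to bounds on $x_\epsilon$, although only $y_\epsilon$ is assumed bounded. In its terms I–III it also treats $\nabla_x|g(t,s,x)-y(t)|^2$ as bounded and Lipschitz along the solution, uniformly in $s$ and $t$. Conditions 3 and 4 make these uses explicit.

We use the following standard consequences of condition 1. Solutions exist globally and are unique. The flow $g$ is $C^2$ in $x$, and $g_x$ is jointly continuous and bounded by $e^{B(t-s)}$. By Picard iteration, $x(r)$ is $\mathcal F_0^{\tau(r)}$-measurable up to a null set. For fixed $(x,s)$, both $N$ and $N_x$ are $\mathcal F_{\tau(s)}^\infty$-measurable, bounded by $2B$, and of mean zero.

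**Lemma 2.1** (Alekseev's formula) Assume condition 1, and fix $t$ and $\omega$. The path $z(s)=g(t,s,x(s))$, which runs from $z(0)=y(t)$ to $z(t)=x(t)$, is Lipschitz on $[0,t]$, and

$$\dot z(s)=g_x(t,s,x(s))\,N(x(s),\omega,s)\quad\text{for almost every } s.$$

**Proof:** Both $z(s+h)$ and $z(s)$ are values of $g(t,s+h,\cdot)$, at the points $x(s+h)$ and $g(s+h,s,x(s))$ respectively. These points differ by $\int_s^{s+h}N(x(r),\omega,r)\,dr+O(h^2)$. Hence $z$ is Lipschitz, and the formula follows on dividing by $h$ and letting $h\downarrow0$. $\diamond$

**Lemma 2.2** Assume condition 2, and let $0\le r\le s$. Let $\Phi(\omega,\eta)$ be $\mathcal F_0^{\tau(r)}\otimes\mathcal F_{\tau(s)}^\infty$-measurable. Suppose that, for almost every $\omega$, $\Phi(\omega,\cdot)$ has mean zero and is bounded by $M$. Then

$$|E\,\Phi(\omega,\omega)|\le 2M\,\varphi\big((s-r)s^p/\epsilon_0\big).$$

**Proof:** The integral of $\Phi$ against $P\times P$ vanishes, so $E\,\Phi(\omega,\omega)=\int\Phi\,dv_{\tau(r),\,\tau(s)-\tau(r)}$. Since $\epsilon$ is nonincreasing,

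$$\tau(s)-\tau(r)\ \ge\ (s-r)/\epsilon(s)\ \ge\ (s-r)s^p/\epsilon_0. \tag{2.2}$$

Now use the bound on the total variation. $\diamond$

## 3. Averaging on the infinite interval

**Theorem 3.1** Assume conditions 1–4, with $p>\max(1,1/\gamma)$. Then

$$\sup_{t\ge0}E|x(t)-y(t)|^2\le C\epsilon_0^{1/p},$$

where $C$ depends only on $B,L,R,p,\gamma$. In particular, (1.1) holds.

**Proof:** Fix $t$ and let $K(x)=\sqrt{1+|x-y(t)|^2}-1$. Its first and second derivatives have norm at most 1. By Lemma 2.1,

$$K(x(t))=\int_0^tf_s(x(s),\omega)\,ds,\qquad f_s(x,\eta)=\nabla_x\big[K(g(t,s,x))\big]\cdot N(x,\eta,s). \tag{3.1}$$

For fixed $s$, put $a=\max(s-1,0)$ and differentiate along the solution again:

$$f_s(x(s),\omega)=f_s(x(a),\omega)+\int_a^s\nabla f_s(x(r),\omega)\cdot F(x(r),\omega,r)\,dr. \tag{3.2}$$

The only random factor in $f_s$ is $N$. Thus, for each fixed $x$, both $f_s(x,\cdot)$ and $\nabla f_s(x,\cdot)$ are $\mathcal F_{\tau(s)}^\infty$-measurable and have mean zero. By condition 3, both are bounded by $M=2BL(L+2)$ at the points $x(r)$, $a\le r\le s$. So Lemma 2.2 applies to the two functions

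$$f_s(x(a,\omega),\eta)\qquad\text{and}\qquad \nabla f_s(x(r,\omega),\eta)\cdot F(x(r,\omega),\omega,r).$$

If $s\le1$, then $x(a)=x_0$ and the first term of (3.2) has mean zero. Otherwise $s-a=1$. In either case, writing $u=s-r$,

$$|E f_s(x(s),\omega)|\le 2M\varphi\Big(\frac{s^p}{\epsilon_0}\Big)+2MB\int_0^1\varphi\Big(\frac{us^p}{\epsilon_0}\Big)du\le 2M(1+B)\int_0^1\varphi\Big(\frac{us^p}{\epsilon_0}\Big)du.$$

Insert this in (3.1), extend the integral to all $s\ge0$, and substitute $s=(\epsilon_0/u)^{1/p}w$:

$$E\,K(x(t))\le 2M(1+B)\,\epsilon_0^{1/p}\int_0^1u^{-1/p}\,du\int_0^\infty\varphi(w^p)\,dw. \tag{3.3}$$

The first integral is finite because $p>1$. The second is finite because $\varphi\le1$ and $p\gamma>1$. Finally, condition 4 gives $|x(t)-y(t)|^2=K(x(t))\,\big(K(x(t))+2\big)\le(R+2)K(x(t))$. $\diamond$

This completes the proof of the main result. The rest of the section gives two extensions.

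Condition 4 entered only in the last line. Since $|x-y(t)|\le K(x)+\sqrt{2K(x)}$, the bound (3.3) shows that $\sup_tE|x(t)-y(t)|\to0$ even without it. For mean square convergence, it can be traded for a restriction on the rates.

**Theorem 3.2** Assume conditions 1 and 2, with $p>\max(1,2/\gamma)$. Suppose that $|g_x(t,s,x)|,|g_{xx}(t,s,x)|\le L$ for all $x\in R^n$, $s\le t$ and $\epsilon_0$. Then $\sup_{t\ge0}E|x(t)-y(t)|^2=O(\epsilon_0^{1/p})$.

For $\gamma\ge1$ this includes Intrator's whole range $p>1+1/\gamma$.

**Proof:** Repeat the argument with $K(x)=|x-y(t)|^2$. For $a\le r\le s$,

$$|g(t,s,x(r))-y(t)|\le L|x(r)-y(s)|\le L\big(|x(r)-y(r)|+B\big).$$

Hence the two functions to which Lemma 2.2 was applied are bounded by $W(\omega)=C_1(1+|x(r)-y(r)|)$, with $r=a$ for the first and $C_1=C_1(B,L)$. The measure $v$ in that lemma is a difference of two probability measures with first marginal $P$, so $\int W^2d|v|\le2EW^2$. By the Cauchy–Schwarz inequality, the lemma holds with $2\|W\|_2\,\varphi^{1/2}$ in place of $2M\varphi$.

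Fix $T$ and let $m=\sup_{t\le T}\|x(t)-y(t)\|_2\le2BT$. Since $p\gamma>2$, the integral $\int_0^\infty\varphi(w^p)^{1/2}dw$ is finite. The computation (3.3) therefore gives $m^2\le\kappa(1+m)$, where $\kappa=C_2\epsilon_0^{1/p}$ and $C_2=C_2(B,L,p,\gamma)$. Thus $m^2\le2\kappa+\kappa^2$ for every $T$. $\diamond$

The small gain form of the result (Intrator's Theorem 3.2) follows under the same kind of added hypotheses.

**Corollary 3.3** Assume condition 1 and $\varphi(\delta)\le\delta^{-\gamma}$. Let $\mu$ be measurable, with $0<\mu(t)\le\mu_0t^{-\rho}$ and $\int_0^\infty\mu=\infty$, where $\max\big(\tfrac12,\tfrac1{1+\gamma}\big)<\rho<1$. Consider

$$\dot x=\mu(t)H(x,\omega,t),\qquad \dot y=\mu(t)\,E H(y,\cdot,t),\qquad x(0)=y(0)=x_0.$$

Suppose that both solutions stay in a fixed bounded set. Suppose also that, on this set, the first two spatial derivatives of the averaged flow are bounded uniformly in $s\le t$ and $\mu_0$. Then $\sup_{t\ge0}E|x(t)-y(t)|^2=O(\mu_0^{1/\rho})$ as $\mu_0\to0$.

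**Proof:** Take $s=\int_0^t\mu$ as the new time, with inverse $t=\tau(s)$. The system becomes (2.1). The proof of Theorem 3.1 used $\tau$ only through the inequality $\tau(s)-\tau(r)\ge(s-r)s^p/\epsilon_0$ of (2.2).

Put $\kappa=\mu_0/(1-\rho)$ and $p=\rho/(1-\rho)$, so that $p>\max(1,1/\gamma)$. For $t'=\tau(r)\le t=\tau(s)$,

$$s-r\le\kappa\big(t^{1-\rho}-t'^{\,1-\rho}\big)\le\kappa t^{-\rho}(t-t').$$

Also $s\le\kappa t^{1-\rho}$, so $t^{-\rho}\le(\kappa/s)^p$. The required inequality thus holds with $\epsilon_0=\kappa^{1+p}$, and then $\epsilon_0^{1/p}=\kappa^{1/\rho}$. $\diamond$

## 4. Two counterexamples to the printed statement

In both examples $n=1$, $x_0=0$, $y\equiv0$, and $G$ is smooth and independent of time. Both satisfy all the printed hypotheses of Intrator's Theorem 3.1.

### The bound on the averaged flow

Noise drives a solution away from an unstable equilibrium, as is well known in stochastic approximation (cf. Pemantle, 1990).

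**Claim** For every $\gamma$, $p$ and $\tilde\epsilon$ allowed in condition 2, there is a stationary field satisfying conditions 1, 2 and 4 such that $\liminf_{t\to\infty}E|x(t)-y(t)|^2\ge\pi^2/16$ for every $\epsilon_0$.

**Proof:** Let $T_1<T_2<\cdots$ be a Poisson process of rate $\gamma$, and let $T_0=0$. Let $U_0,U_1,\dots$ be uniform on $[-\frac12,\frac12]$, independent of each other and of the $T_k$. Put $\xi=U_k$ on $[T_k,T_{k+1})$, and

$$H(x,\omega,\tau)=\sin x+\xi(\tau).$$

A Poisson point in $(a,a+\delta]$ restarts $\xi$ independently of its past, so $\varphi(\delta)\le e^{-\gamma\delta}\le\delta^{-\gamma}$. The field points inward at $\pm3\pi/2$, which gives condition 4. It points outward at $\pm\pi/4$, so a solution that leaves $J=(-\pi/4,\pi/4)$ never returns.

Fix all the random variables except $U_0$. Suppose that two values $U_0>\bar U_0$ give solutions $x,\bar x$ that stay in $J$ forever. Their difference $d=x-\bar x$ satisfies $d(0)=0$ and

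$$\dot d=b(t)\,d+(U_0-\bar U_0)\,1_{\{\tau(t)<T_1\}},\qquad b(t)\ge\cos(\pi/4).$$

The indicator equals 1 for small $t$, so $d\to\infty$, a contradiction. Hence at most one value of $U_0$ keeps the solution in $J$. By Fubini's theorem $x$ leaves $J$ almost surely, and Fatou's lemma gives the claim. $\diamond$

With $-\sin x$ in place of $\sin x$, the solution stays in $J$. The variational equations give $|g_x|,|g_{xx}|\le1$ there, so conditions 3 and 4 both hold.

### The bound on the solution

**Claim** For $\gamma=\frac14$ and $\tilde\epsilon(t)=t^{-6}$, so that $p=6>1+1/\gamma$, there is a field satisfying conditions 1, 2 and 3 such that $\sup_tE|x(t)-y(t)|^2=\infty$ for every $\epsilon_0$.

**Proof:** Let $S=\pm1$ be a fair sign. Let $T\ge0$ be independent of $S$, with $P(T>\delta)=\frac12(1+\delta)^{-1/4}$ for $\delta\ge0$. Put

$$H(x,\omega,\tau)=S\,1_{\{\tau<T\}}.$$

(Intrator's conditions 1–6 do not require $H$ to be stationary.) Then $G=0$ and $g(t,s,x)=x$, so condition 3 holds.

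Outside an event of probability at most $P(T>\delta)$, the field vanishes from time $a+\delta$ on. So the joint law of past and future, and the product of their laws, are each within $P(T>\delta)$ of the law of the past paired with the zero field. Hence $\varphi(\delta)\le2P(T>\delta)\le\delta^{-1/4}$.

On the event $\{T>\tau(t)\}$ we have $|x(t)|=t$. Therefore

$$E|x(t)|^2\ge\tfrac12\,t^2\,(1+t^7/\epsilon_0)^{-1/4}\longrightarrow\infty\qquad(t\to\infty).\qquad\diamond$$

## 5. Summary

Intrator's theorem fails under its printed hypotheses alone. Once the solution and the first two derivatives of the averaged flow are assumed uniformly bounded, it follows from the identities (3.1) and (3.2) and the definition of mixing. The argument works for all $p>\max(1,1/\gamma)$ and gives a mean square error $O(\epsilon_0^{1/p})$, uniformly in time.

## References

V. M. Alekseev, An estimate for the perturbations of the solutions of ordinary differential equations (in Russian). *Vestnik Moskov. Univ. Ser. I Mat. Mekh.*, no. 2 (1961), pp. 28-36.

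D. Crisan, P. Dobson, and M. Ottobre, Uniform in time estimates for the weak error of the Euler method for SDEs and a pathwise approach to derivative estimates for diffusion semigroups. arXiv:1905.03524 (2019).

S. Geman, Averaging for random differential equations. In *Approximate Solution of Random Equations*, A. T. Bharucha-Reid (ed.), North Holland, New York (1977), pp. 49-85.

S. Geman, Some averaging and stability results for random differential equations. *SIAM J. Appl. Math.*, 36 (1979), pp. 86-105.

N. Intrator, *An Averaging Result for Random Differential Equations.* Tech. Rept. 54, Center for Neural Science, Brown University (1990), DTIC AD-A220 364.

S. Kassing and A. Miwa, Strong averaging principle and long-time dynamics for fast-slow SDEs with increasing time-scale separation and degenerate noise. arXiv:2608.23462 (2026).

H. Kesten and G. C. Papanicolaou, A limit theorem for turbulent diffusion. *Comm. Math. Phys.*, 65 (1979), pp. 97-128.

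R. Z. Khasminskii, On stochastic processes defined by differential equations with a small parameter. *Theory Probab. Appl.*, 11 (1966), pp. 211-228.

G. C. Papanicolaou and W. Kohler, Asymptotic theory of mixing stochastic ordinary differential equations. *Comm. Pure Appl. Math.*, 27 (1974), pp. 641-668.

R. Pemantle, Nonconvergence to unstable points in urn models and stochastic approximations. *Ann. Probab.*, 18 (1990), pp. 698-712.

L. Xie and X. Zhang, Uniform-in-time diffusion approximations for multiscale stochastic systems. arXiv:2604.00692 (2026).
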